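# On the Brøndsted–Rockafellar Theorem in locally convex spaces: the convex functions all of whose majorants satisfy it

Claude

*Autonomous unpublished manuscript*

**Abstract** Let $f$ be a proper convex lower semicontinuous function on an arbitrary locally convex space. For a given continuous seminorm and a given approximate subgradient, we find a necessary and sufficient condition for the Brøndsted–Rockafellar Theorem, in Borwein's form, to hold for all proper convex lower semicontinuous functions $g\ge f$. The condition is an intersection property of sublevel sets. It is strictly weaker than the hypotheses of the theorem of Correa, Hantoute and Pérez-Aros for epi-pointed functions, and it is automatic for the norm of a Banach space. In metrizable spaces we obtain an alternative: either all these functions $g$ have maximal monotone subdifferentials, or one of them has no subgradient at any point.

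**Keywords** Convex functions · Locally convex spaces · Epi-pointed and epi-complete functions · Brøndsted–Rockafellar Theorem · Maximal monotonicity

**Mathematics Subject Classification** 49J53 · 52A41 · 46N10 · 46A55

## 1 Introduction

The Brøndsted–Rockafellar Theorem [3], refined by Borwein [1], turns approximate subgradients of a proper convex lower semicontinuous (lsc) function on a Banach space into exact ones. It fails in general locally convex spaces. Correa, Hantoute and Pérez-Aros [4, Theorem 4.2] proved that it does hold there, for every continuous seminorm, when $f$ is epi-pointed and the approximate subgradient $x_0^*$ lies in $\operatorname{Int}(\operatorname{dom}f^*)$. The first theorem rests on completeness and the second on weak compactness. In both, the hypothesis passes from $f$ to every *majorant* of $f$, by which we always mean a proper convex lsc function $g\ge f$. Our aim is to find the weakest hypothesis with this feature.

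Given a continuous seminorm $p$, we call $f$ *$p$-complete* if, in each sublevel set of $f$, every decreasing sequence of nonempty closed convex sets with $p$-diameters tending to zero has a common point. We call $f$ *epi-complete* if this holds for some $p$. Our results are the following.

1. In every locally convex space, the Brøndsted–Rockafellar Theorem holds at $x_0^*$, with the seminorm $p$, for all majorants of $f$ **if and only if** $f-x_0^*$ is $p$-complete (Theorems 4.2 and 5.5). The sufficiency contains the theorems of [1] and [4]. It also replaces the constant $2\varepsilon$ in [4, Theorem 4.2(e)] by the optimal constant $\varepsilon$.
2. For epi-complete functions, the subdifferential is maximal monotone, its domain is dense in that of the function, and the limiting chain rule holds (Corollary 4.3, Theorems 4.4 and 4.5).
3. In a metrizable space, a proper convex lsc function which is not epi-complete has a majorant with no subgradient at all (Theorem 6.1).

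The necessity statements are the main part of the work. Their precursors are the sets without support points of Klee [10] in $\mathbb R^{\mathbb N}$, of Peck [14] in products of nonreflexive spaces, and of Borwein–Tingley [2] and Fonf [7] in incomplete normed spaces, together with the functions of [3, 20]. Those constructions have the whole space at their disposal. Ours must take place inside a prescribed convex set, and they show that these three kinds of obstruction account for every failure.

Two other related results have a different scope. Pérez-Aros and Thibault [15] proved a James-type theorem in complete spaces, deducing weak compactness of sublevel sets from exact attainment for a Mackey-open set of linear perturbations. This concerns the case $p=0$. Voisei [19] gave conditions equivalent to maximal monotonicity in terms of envelopes built from the subdifferential itself, whereas our condition involves only a sublevel set.

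## 2 Notation and preliminary results

Throughout, $X$ is a real Hausdorff locally convex space (lcs). Its dual $X^*$ carries the Mackey topology $\tau(X^*,X)$ unless otherwise stated. We write $\Gamma_0(X)$ for the set of proper convex lsc functions on $X$, $f^*$ for the conjugate of $f$, $[f\le r]$ for its sublevel sets, and $I_C$ for the indicator function of $C$. For $\varepsilon\ge0$ and $x\in\operatorname{dom}f$,
$$\partial_\varepsilon f(x):=\{x^*\in X^*:\langle x^*,z-x\rangle\le f(z)-f(x)+\varepsilon\ \text{ for all }z\in X\},$$
and $\partial_\varepsilon f(x):=\emptyset$ for other $x$. We put $\partial f:=\partial_0f$. If $f\in\Gamma_0(X)$ and $\varepsilon>0$, then $\partial_\varepsilon f$ has nonempty values on $\operatorname{dom}f$.

A function $f\in\Gamma_0(X)$ is *epi-pointed* if $f^*$ is finite and continuous at some point. In that case $f^*$ is continuous on $\operatorname{Int}(\operatorname{dom}f^*)$.

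For a continuous seminorm $p$ we set
$$B_p:=[p\le1],\qquad B_p^\circ:=\{x^*\in X^*:|x^*|\le p\}=\partial p(0),\qquad X_p^*:=\bigcup_{c>0}cB_p^\circ .$$
The $p$-diameter of a set is denoted by $\operatorname{diam}_p$. It is unchanged on passing to the closed convex hull.

We shall use three classical facts.

**Proposition 2.1**

(a) ([12, Theorem 6.6.7]) *If $f\in\Gamma_0(X)$ and $g:X\to\mathbb R$ is convex and continuous, then $\partial(f+g)=\partial f+\partial g$.*

(b) ([12, Theorem 6.3.9]) *For $f\in\Gamma_0(X)$, the function $f^*$ is finite and continuous at $u^*$ if and only if the sublevel sets of $f-u^*$ are weakly compact.*

(c) ([8, Theorem 3.1]) *If $Z$ is an lcs, $g\in\Gamma_0(Z)$, $A:X\to Z$ is linear and continuous, and $Ax\in\operatorname{dom}g$, then*
$$\partial(g\circ A)(x)=\bigcap_{\eta>0}\overline{A^*(\partial_\eta g(Ax))}^{\,w^*}.$$

Two of our constructions will be marginal functions of the following standard kind.

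**Proposition 2.2** *Let $Q$ be a compact convex subset of an lcs, $R\subset X\times Q$ a closed convex set, and $\varphi:Q\to[0,1]\cup\{+\infty\}$ a convex lsc function. Suppose that $\varphi(t)<+\infty$ for some $(x,t)\in R$. Then*
$$h(x):=\inf\{\varphi(t):(x,t)\in R\}$$
*belongs to $\Gamma_0(X)$, and $0\le h\le1$ on $\operatorname{dom}h$. If $y^*\in\partial h(x)$, there is $t$ with $(x,t)\in R$, $\varphi(t)<+\infty$ and*
$$\varphi(t')-\varphi(t)\ge\langle y^*,x'-x\rangle\quad\text{for all }(x',t')\in R.\tag{1}$$

*Proof* Convexity, properness and the bounds are clear. By compactness the infimum is attained when it is finite. Hence $[h\le r]$ is the projection of the closed set $\{(x,t)\in R:\varphi(t)\le r\}$ along the compact factor $Q$, and is closed. For (1), take $t$ attaining $h(x)$. ∎

## 3 The class of epi-complete functions

A *nest* is a decreasing sequence $(C_k)_{k\ge1}$ of nonempty closed convex subsets of $X$. It is a *$p$-nest* if $\operatorname{diam}_pC_k\to0$.

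**Definition 3.1** Let $p$ be a continuous seminorm. A closed convex set is *$p$-complete* if every $p$-nest contained in it has nonempty intersection. A function $f\in\Gamma_0(X)$ is *$p$-complete* if all its sublevel sets are, and *epi-complete* if it is $p$-complete for some continuous seminorm $p$.

Closedness always refers to the topology of $X$, so the definition asks for more than convergence of Cauchy sequences in the seminorm $p$. For the norm of a Banach space it is Cantor's intersection property. For $p=0$ it is Šmulian's condition, which characterizes weak compactness of closed convex sets in Banach spaces [5, Theorem V.6.2].

**Proposition 3.2** *For $f\in\Gamma_0(X)$ and a continuous seminorm $p$, the following are equivalent:*

(a) *$f$ is $p$-complete.*

(b) *For some $a\in X$ and some real $r>f(a)$, the set $[f\le r]\cap(a+B_p)$ is $p$-complete.*

(c) *Every $p$-Cauchy sequence $(x_k)$ with $\sup_kf(x_k)<+\infty$ satisfies $\bigcap_k\overline{\operatorname{conv}}\{x_j:j\ge k\}\ne\emptyset$.*

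*Proof* The sets in (c) form a $p$-nest in a sublevel set, so (a) implies (c). For the converse, choose one point in each member of a given $p$-nest.

Clearly (a) implies (b). Assume (b), and let $(C_k)$ be a $p$-nest in $[f\le s]$. After dropping finitely many terms, $p$ is bounded on $C_1$. By convexity, for small $\theta>0$ the $p$-nest $(a+\theta(C_k-a))_k$ lies in $[f\le r]\cap(a+B_p)$. It has a common point, and therefore so has $(C_k)$. ∎

Note that (c) holds whenever each of the sequences in question has a weak cluster point.

**Proposition 3.3** *Let $f\in\Gamma_0(X)$ be $p$-complete and let $c>0$.*

(a) *$f$ is $q$-complete for every continuous seminorm $q$ with $p\le cq$.*

(b) *Every $g\in\Gamma_0(X)$ with $g\ge f-cp$ is $p$-complete.*

*In particular, all majorants of $f$ are $p$-complete, and $f-x^*$ is $(p+\beta|x^*|)$-complete for all $x^*\in X^*$ and $\beta>0$.*

*Proof* In (a), every $q$-nest is a $p$-nest. Assertion (b) follows from Proposition 3.2(c), because $p$ is bounded on $p$-Cauchy sequences. ∎

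For epi-pointed functions the condition can be computed exactly.

**Proposition 3.4** *Let $f\in\Gamma_0(X)$ be epi-pointed, $x_0^*\in X^*$, and $p$ a continuous seminorm. Then $f-x_0^*$ is $p$-complete if and only if*
$$(x_0^*+X_p^*)\cap\operatorname{Int}(\operatorname{dom}f^*)\neq\emptyset.$$

*Proof* If $u^*$ lies in this intersection, then $f-u^*$ is $p$-complete by Proposition 2.1(b). Hence so is $f-x_0^*$, by Proposition 3.3(b).

If the intersection is empty, separation gives $d\in X\setminus\{0\}$ with $\langle u^*,d\rangle\le\langle x_0^*+v^*,d\rangle$ for all $u^*\in\operatorname{dom}f^*$ and $v^*\in X_p^*$. The subspace $X_p^*$ must annihilate $d$, so $p(d)=0$. Since $f=f^{**}$,
$$f(x+td)\le f(x)+t\langle x_0^*,d\rangle\qquad(x\in\operatorname{dom}f,\ t\ge0).$$
Thus the half-lines $x+[k,\infty)d$ form a $p$-nest with empty intersection in a sublevel set of $f-x_0^*$. ∎

The next examples show that the class is considerably larger.

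*Example 3.5* On a Banach space, reflexive or not, every $f\in\Gamma_0(X)$ is $\|\cdot\|$-complete.

*Example 3.6* Let $X=\prod_{n\ge1}E_n$ be a product of nonzero Banach spaces, and $f(x)=\sum_nf_n(x_n)$, where $f_n\in\Gamma_0(E_n)$ and $f_n\ge f_n(0)=0$. Then $f$ is epi-complete if and only if all but finitely many $f_n$ have weakly compact sublevel sets.

Indeed, suppose this holds for $n>N$, and let $p(x)=\sum_{n\le N}\|x_n\|$. By Tychonoff's theorem, every $p$-Cauchy sequence in a sublevel set has a weak cluster point. Conversely, a continuous seminorm vanishes on all but finitely many factors, and Šmulian's theorem applies to those factors.

Taking for $f_1$ the norm of a nonreflexive space, we obtain epi-complete functions which are not epi-pointed, on a space which is not normable.

*Example 3.7* Let $T:X\to Z$ be a Tauberian operator between Banach spaces, that is, $(T^{**})^{-1}(Z)\subset X$ [9], and let $p=\|T\cdot\|$. Every weak\* cluster point in $X^{**}$ of a bounded $p$-Cauchy sequence belongs to $X$. Hence every $f\in\Gamma_0(X)$ with bounded sublevel sets is $p$-complete. Definition 3.1 is akin to the description of Tauberian operators by closed images of convex sets in [13].

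## 4 The Brøndsted–Rockafellar Theorem for epi-complete functions and its consequences

We start with a variational principle. The proof is the usual proof of Ekeland's principle [6], together with the observation that the sets occurring in it are convex.

**Lemma 4.1** *Let $F\in\Gamma_0(X)$ be bounded below and $q$-complete, and let $x_0\in\operatorname{dom}F$. Then there is $x\in X$ which minimizes $F+q(\cdot-x)$ and satisfies $F(x)+q(x-x_0)\le F(x_0)$.*

*Proof* For $u\in\operatorname{dom}F$, the set $S(u):=\{z:F(z)+q(z-u)\le F(u)\}$ is closed, convex and contains $u$. Moreover, $z\in S(u)$ implies $S(z)\subset S(u)$. Choose inductively $x_{k+1}\in S(x_k)$ with $F(x_{k+1})\le\inf_{S(x_k)}F+2^{-k}$. For $z\in S(x_{k+1})$,
$$q(z-x_{k+1})\le F(x_{k+1})-F(z)\le2^{-k}.$$
So $(S(x_k))$ is a $q$-nest in $[F\le F(x_0)]$. Let $x$ be a common point; in particular $x\in S(x_0)$.

If $z\in S(x)$, then $F(x)\le F(x_{k+1})\le F(z)+2^{-k}$ for all $k$, whence $F(x)\le F(z)$. If $z\notin S(x)$, then $F(x)<F(z)+q(z-x)$. ∎

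**Theorem 4.2** *Let $f\in\Gamma_0(X)$, let $p$ be a continuous seminorm, and let $\varepsilon\ge0$, $\beta\ge0$, $\lambda>0$ and $x_0^*\in\partial_\varepsilon f(x_0)$. Put $q:=p+\beta|x_0^*|$ and assume that $f-x_0^*$ is $q$-complete. Then there exist $x_\varepsilon\in X$, $y_\varepsilon^*\in B_p^\circ$ and $\mu_\varepsilon\in[-1,1]$ such that, with $\lambda/0:=+\infty$,*

(a) $p(x_0-x_\varepsilon)+\beta|\langle x_0^*,x_0-x_\varepsilon\rangle|\le\lambda$,

(b) $x_\varepsilon^*:=x_0^*+\frac\varepsilon\lambda(y_\varepsilon^*+\beta\mu_\varepsilon x_0^*)\in\partial f(x_\varepsilon)$,

(c) $|\langle x_\varepsilon^*,x_0-x_\varepsilon\rangle|\le\varepsilon+\lambda/\beta$,

(d) $|f(x_0)-f(x_\varepsilon)|\le\varepsilon+\lambda/\beta$,

(e) $x_\varepsilon^*\in\partial_\varepsilon f(x_0)$ *and* $x_0^*\in\partial_\varepsilon f(x_\varepsilon)$.

*Proof* If $\varepsilon=0$, take $x_\varepsilon=x_0$. Let $\varepsilon>0$, and set $F:=f-x_0^*$ and $\rho:=\frac\varepsilon\lambda q$. Then $F(x_0)\le\inf F+\varepsilon$. By Proposition 3.3, Lemma 4.1 applies to the function $F+\frac12\rho(\cdot-x_0)$ and the seminorm $\frac12\rho$. It gives a point $x_\varepsilon$ which minimizes
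$$F+\tfrac12\rho(\cdot-x_0)+\tfrac12\rho(\cdot-x_\varepsilon)$$
and satisfies $F(x_\varepsilon)+\rho(x_\varepsilon-x_0)\le F(x_0)$. This inequality yields (a) and the second part of (e).

By Proposition 2.1(a), there are $w_1^*\in\partial\rho(x_\varepsilon-x_0)$ and $w_2^*\in\partial\rho(0)$ with
$$x_\varepsilon^*:=x_0^*-\tfrac12(w_1^*+w_2^*)\in\partial f(x_\varepsilon).$$
Both $w_i^*$ belong to the symmetric convex set $\partial\rho(0)=\frac\varepsilon\lambda(B_p^\circ+\beta[-1,1]x_0^*)$. This gives (b).

Moreover, $\langle w_1^*,x_\varepsilon-x_0\rangle=\rho(x_\varepsilon-x_0)\ge-\langle w_2^*,x_\varepsilon-x_0\rangle$. With $d:=x_0-x_\varepsilon$, this proves the first inequality in
$$\langle x_0^*,d\rangle\le\langle x_\varepsilon^*,d\rangle\le f(x_0)-f(x_\varepsilon)\le\langle x_0^*,d\rangle+\varepsilon.\tag{2}$$
The other two follow from (b) and from $x_0^*\in\partial_\varepsilon f(x_0)$. As $|\langle x_0^*,d\rangle|\le\lambda/\beta$, we obtain (c) and (d). Finally, (b) and (2) give
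$$f(x_0)+f^*(x_\varepsilon^*)-\langle x_\varepsilon^*,x_0\rangle=f(x_0)-f(x_\varepsilon)-\langle x_\varepsilon^*,d\rangle\le\varepsilon,$$
that is, $x_\varepsilon^*\in\partial_\varepsilon f(x_0)$. ∎

*Remark 1* By Proposition 3.4 and Example 3.5, Theorem 4.2 contains both [4, Theorem 4.2] and the Banach space theorem. If $f$ is $p$-complete and $\beta>0$, the completeness hypothesis holds for **every** $x_0^*$, by Proposition 3.3. For an epi-pointed $f$ and $\beta>0$, the interiority assumption on $x_0^*$ can therefore be dropped as soon as $X_p^*$ contains one point of $\operatorname{Int}(\operatorname{dom}f^*)$.

*Remark 2* In the first part of (e), $\varepsilon$ cannot be replaced by $c\varepsilon$ with a universal $c<1$. Take $f=p=|\cdot|$ on $\mathbb R$, $x_0=\varepsilon=1$ and $x_0^*=0$. Then (b) and $x_\varepsilon^*\in\partial_cf(1)$ force $c\ge1-1/\lambda$, and $\lambda$ is arbitrary. In Banach spaces, alignment properties like the first inequality in (2) were studied by Simons [17].

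**Corollary 4.3** *If $f\in\Gamma_0(X)$ is epi-complete and $x\in\operatorname{dom}f$, there is a net $(x_i)$ in $\operatorname{dom}\partial f$ with $x_i\to x$ and $f(x_i)\to f(x)$.*

*Proof* Let $f$ be $p_0$-complete. For a continuous seminorm $p\ge p_0$ and $\varepsilon>0$, apply Theorem 4.2 to any element of $\partial_\varepsilon f(x)$, with $\beta=1$ and $\lambda=\sqrt\varepsilon$. We get $x_{p,\varepsilon}\in\operatorname{dom}\partial f$ with $p(x-x_{p,\varepsilon})\le\sqrt\varepsilon$ and $|f(x)-f(x_{p,\varepsilon})|\le\varepsilon+\sqrt\varepsilon$. Direct the pairs $(p,\varepsilon)$ by increasing $p$ and decreasing $\varepsilon$. ∎

The next result contains Rockafellar's theorem [16, Theorem A] and [4, Theorem 4.4]. We adapt the quadratic perturbation argument given for Banach spaces in [11].

**Theorem 4.4** *Let $f\in\Gamma_0(X)$. If $f$ or $f^*$ is epi-complete, then $\partial f$ is maximal monotone.*

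*Proof* Since $\partial f^*=(\partial f)^{-1}$, we may assume that $f$ is epi-complete. Let $(x_0,x_0^*)$ satisfy $\langle x^*-x_0^*,x-x_0\rangle\ge0$ whenever $x^*\in\partial f(x)$, and put $F:=f-x_0^*$. Suppose that $x_0^*\notin\partial f(x_0)$. Then $F(z)<r<F(x_0)$ for some $z\in X$ and $r\in\mathbb R$.

Choose a continuous seminorm $p$ so large that $F$ is $p$-complete, $F+p$ is bounded below, and $F>r$ on $x_0+B_p$. Apply Lemma 4.1 to $F+\frac12p(\cdot-x_0)^2$ and the seminorm $p/n$. By the sum rule there are $x_n\in X$ and $u_n^*,v_n^*\in X^*$ such that, with $s_n:=p(x_n-x_0)$,
$$-(u_n^*+v_n^*)\in\partial F(x_n),\quad\langle u_n^*,x_n-x_0\rangle=s_n^2,\quad|u_n^*|\le s_np,\quad|v_n^*|\le p/n.$$
The assumption on $(x_0,x_0^*)$ gives $s_n^2-s_n/n\le\langle u_n^*+v_n^*,x_n-x_0\rangle\le0$, so $s_n\le1/n$. Therefore
$$r<F(x_n)\le F(z)+\tfrac2n\big(p(z-x_0)+1\big),$$
which is false for large $n$. ∎

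Our last consequence extends [4, Theorem 4.6]. The proof follows the scheme of [18] and [4].

**Theorem 4.5** *Let $Z$ be an lcs, $g\in\Gamma_0(Z)$ epi-complete, $A:X\to Z$ linear and continuous, and $z:=Ax\in\operatorname{dom}g$. Then $x^*\in\partial(g\circ A)(x)$ if and only if there is a net $(z_i,z_i^*)$ in the graph of $\partial g$ with*
$$z_i\to z,\qquad g(z_i)\to g(z),\qquad\langle z_i^*,z_i-z\rangle\to0,\qquad A^*z_i^*\xrightarrow{w^*}x^*.$$

*Proof* For the sufficiency, pass to the limit in $\langle z_i^*,Au-z_i\rangle\le g(Au)-g(z_i)$, where $u\in X$.

For the necessity, let $g$ be $p_0$-complete. Fix a continuous seminorm $p\ge p_0$, a nonempty finite set $V\subset X$, and $\delta>0$. Write $s(u^*):=\max_{v\in V}|\langle u^*,v\rangle|$. For $\eta>0$, Proposition 2.1(c) gives $z_0^*\in\partial_\eta g(z)$ with $s(A^*z_0^*-x^*)\le\eta$.

Theorem 4.2, with $\beta=1$ and $\lambda=\sqrt\eta$, then provides $w^*\in\partial g(w)$ such that $p(w-z)$, $|g(w)-g(z)|$ and $|\langle w^*,w-z\rangle|$ are at most $\eta+\sqrt\eta$, and
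$$s(A^*w^*-x^*)\le\eta+\sqrt\eta\,\Big(\max_{v\in V}p(Av)+s(x^*)+\eta\Big).$$
For small $\eta$ all four quantities are below $\delta$. The resulting pairs, indexed by $(p,V,\delta)$, form the required net. ∎

## 5 Necessity of the completeness condition

We now construct functions which lack subgradients. Lemmas 5.1, 5.2 and 5.3 treat incompleteness, unboundedness and lack of weak compactness, the phenomena behind the examples of [7], [10] and [14], respectively.

Say that $h\in\Gamma_0(X)$ is *carried by* a set $C$ if $\operatorname{dom}h\subset C$ and $0\le h\le1$ on $\operatorname{dom}h$. Put
$$\Delta:=\Big\{t\in[0,1]^{\mathbb N}:\sum_{k\ge1}t_k\le1\Big\},\qquad P:=\Big\{t\in\Delta:\sum_{k\ge1}t_k=1\Big\}.$$
The set $\Delta$ is convex, compact and metrizable in the product topology. Its unit vectors are denoted by $e_k$.

**Lemma 5.1** *Let $p_1\le p_2\le\cdots$ be continuous seminorms on $X$. Let $(C_k)$ be a nest with empty intersection which is a $p_m$-nest for every $m$. Then some $h\in\Gamma_0(X)$ carried by $C_1$ has no subgradient in $\bigcup_mX_{p_m}^*$.*

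*Proof* Passing to a subsequence of the nest, assume that $\operatorname{diam}_{p_k}C_k\le4^{-k}$. Choose $z_k\in C_k$ and put
$$R:=\overline{\operatorname{conv}}\{(z_k,e_k):k\ge1\}\subset C_1\times\Delta.$$
Every $(x,t)\in R$ has the following two properties.

(R1) If $l\neq k$ and $0<\theta<t_k$, then $\big(x+\theta(z_l-z_k),\,t+\theta(e_l-e_k)\big)\in R$.

(R2) If $t$ has finite support, then $t\in P$.

To see this, let $(x^i,t^i)\to(x,t)$ be a net of finite convex combinations of the points $(z_k,e_k)$. In (R1) we eventually have $t_k^i>\theta$. We may then move the mass $\theta$ from $k$ to $l$ in these combinations and pass to the limit.

In (R2), suppose that $\sigma:=1-\sum_kt_k>0$. For every $n$ beyond the support of $t$, the points
$$\frac{x^i-\sum_{k<n}t_k^iz_k}{1-\sum_{k<n}t_k^i}$$
are eventually defined, lie in $C_n$, and converge to $\sigma^{-1}(x-\sum_kt_kz_k)$. This point then belongs to every $C_n$, a contradiction.

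We define $h$ by Proposition 2.2, choosing $\varphi$ according to two cases.

*Case 1: $t$ has finite support for every $(x,t)\in R$.* Take the continuous convex function $\varphi(t):=\sum_k2^{-k}(1-\sqrt{t_k})$. Suppose that $y^*\in\partial h(x)$, and let $t$ be as in (1). There are $k$ with $t_k>0$, by (R2), and $l$ with $t_l=0$. By (R1) and (1),
$$2^{-k}\big(\sqrt{t_k}-\sqrt{t_k-\theta}\big)-2^{-l}\sqrt\theta\ge\theta\langle y^*,z_l-z_k\rangle\qquad(0<\theta<t_k).$$
Dividing by $\theta$ and letting $\theta\downarrow0$ gives a contradiction.

*Case 2: there is $(\bar x,s)\in R$ such that $s$ has infinite support.* Take
$$\varphi(t):=\begin{cases}\sum_k2^{-k}t_k&\text{if }\sum_{k\le n}t_k\le\sum_{k\le n}s_k\text{ for all }n,\\+\infty&\text{otherwise.}\end{cases}$$
This function is convex, lsc and finite at $s$. Suppose that $y^*\in\partial h(x)$ and $|y^*|\le cp_m$, and let $t$ be as in (1). All partial sums of $s$, and hence of $t$, are smaller than $1$. By (R2), $t$ has infinite support.

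Moving mass from $k$ to $k+1$ does not increase any partial sum. Hence (R1) and (1) give, for each of the infinitely many $k\ge m$ with $t_k>0$,
$$-2^{-k-1}\ge\langle y^*,z_{k+1}-z_k\rangle\ge-c\,4^{-k}.$$
This is impossible for large $k$. ∎

In the next two lemmas, $E$ is a metrizable lcs whose topology is defined by seminorms $p_1\le p_2\le\cdots$. The word *complete*, used without a seminorm, has its usual meaning.

**Lemma 5.2** *Let $K\subset E$ be complete and convex, and let $a\in K$. Suppose that $K\cap(a+B_q)$ is unbounded for every continuous seminorm $q$. Then some $h\in\Gamma_0(E)$ carried by $K$ has no subgradient.*

*Proof* We may assume that $a=0$. Since unbounded sets are weakly unbounded, we can define inductively $q_1:=p_1$, a functional $y_m^*\in E^*$ unbounded above on $K\cap B_{q_m}$, and $q_{m+1}:=q_m+p_{m+1}+|y_m^*|$.

We claim that for all $x\in K$, $n\ge1$ and $\delta\in(0,1]$ there is $x'\in K$ with
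$$q_n(x'-x)\le\delta,\qquad\sum_{m\ge n}\exp(-\langle y_m^*,x'\rangle)\le\delta.\tag{3}$$

Put $u_{n-1}:=x$. For $m\ge n$ let $u_m:=(1-\theta)u_{m-1}+\theta z$, where first $\theta\in(0,1)$ is chosen with $\theta(1+q_m(u_{m-1}))\le2^{-m}\delta$, and then $z\in K\cap B_{q_m}$ is chosen with $\langle y_m^*,z\rangle$ large. In this way we obtain $u_m\in K$ with
$$q_m(u_m-u_{m-1})\le2^{-m}\delta,\qquad\langle y_m^*,u_m\rangle\ge1+\log(2^m/\delta).$$
The sequence $(u_m)$ is Cauchy, and its limit $x'\in K$ satisfies $q_n(x'-x)\le\delta$. Since $|y_m^*|\le q_j$ for $j>m$, we have $|\langle y_m^*,x'-u_m\rangle|\le1$. Thus $\exp(-\langle y_m^*,x'\rangle)\le2^{-m}\delta$ for $m\ge n$, which proves (3).

The function $\psi:=\sum_{m\ge1}\exp(-y_m^*)$ is convex and lsc. Set $h:=\psi+I_{K\cap[\psi\le1]}$. It is proper, by (3) with $n=1$, and it is carried by $K$.

Suppose that $y^*\in\partial h(x)$, and choose $n$ with $y^*\in E_{q_n}^*$. Let $x_\delta'$ be given by (3). The functionals $y^*,y_1^*,\dots,y_{n-1}^*$ are $q_n$-continuous. So, as $\delta\downarrow0$,
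$$\langle y^*,x_\delta'-x\rangle\to0,\qquad\psi(x_\delta')\to\sum_{m<n}\exp(-\langle y_m^*,x\rangle)<\psi(x)\le1.$$
For small $\delta$ we have $h(x_\delta')=\psi(x_\delta')$, and the subgradient inequality fails. ∎

**Lemma 5.3** *Let $K\subset E$ be bounded, complete and convex, and suppose that $K$ is not $p$-complete for any continuous seminorm $p$. Then some $h\in\Gamma_0(E)$ carried by $K$ has no subgradient.*

*Proof* A *selection* of a nest $(C_k)$ is a sequence $(u_k)$ with $u_k\in C_k$ for all $k$.

*Step 1. For each continuous seminorm $p$ there are a $p$-nest in $K$ and a continuous seminorm $q$ such that no selection of the nest is $q$-Cauchy.*

Suppose this fails for some $p$, and take a $p$-nest $(C_k^0)$ in $K$ with empty intersection. Given a $p$-nest $(C_k^{j-1})_k$ in $K$, choose a $p_j$-Cauchy selection $(u_k)$ and set
$$C_k^j:=\overline{\operatorname{conv}}\{u_l:l\ge k\}\subset C_k^{j-1}.$$
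This is both a $p$-nest and a $p_j$-nest. Now pick $v_k\in C_k^k$. For $k\ge n\ge j$ we have $v_k\in C_n^j$, so $(v_k)$ is Cauchy in $E$. It converges in $K$, and its limit lies in every $C_n^0$, a contradiction.

*Step 2. Construction of $R$.*

Starting from $q_1:=p_1$, apply Step 1 repeatedly. Its conclusion is preserved when $q$ is enlarged or the nest is replaced by a subsequence. We therefore obtain continuous seminorms $q_1\le q_2\le\cdots$ with $q_m\ge mp_m$, and nests $(C_{m,k})_k$ in $K$, such that
$$\operatorname{diam}_{q_m}C_{m,k}\le2^{-k-2},\qquad\text{no selection of }(C_{m,k})_k\text{ is }q_{m+1}\text{-Cauchy}.\tag{4}$$
Choose $z_{m,k}\in C_{m,k}$. For $t=(t_m)_{m\ge1}\in P^{\mathbb N}$, with $t_m=(t_{m,k})_k$, define
$$\Phi_m(t):=\sum_kt_{m,k}z_{m,k},\qquad\Phi(t):=\sum_m2^{-m}\Phi_m(t).$$
These series converge to points of $K$, because $K$ is bounded, complete and convex. The map $\Phi$ is affine, so $R:=\{(\Phi(t),t):t\in P^{\mathbb N}\}$ is convex.

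*Step 3. The set $R$ is closed in $E\times\Delta^{\mathbb N}$.*

Let $(t^i)$ be a sequence in $P^{\mathbb N}$ with $t^i\to t\in\Delta^{\mathbb N}$ and $\Phi(t^i)\to x$. We make two observations.

(i) If $t_m\in P$, then $\Phi_m(t^i)\to\sum_kt_{m,k}z_{m,k}$. Indeed, coordinatewise convergence within $P$ implies convergence in $\ell^1$, and $K$ is bounded.

(ii) For every $m$, the sequence $(\Phi_m(t^i))_i$ is $q_m$-Cauchy. Indeed, by (4), for each $n$ it stays within $q_m$-distance $2^{-n-2}$ of the convergent sequence
$$\sum_{k<n}t_{m,k}^iz_{m,k}+\Big(1-\sum_{k<n}t_{m,k}^i\Big)z_{m,n}.$$

Suppose that $t\notin P^{\mathbb N}$, and let $m$ be the least index with $\sigma:=1-\sum_kt_{m,k}>0$. For every $l\ne m$ the sequence $(\Phi_l(t^i))_i$ is $q_{m+1}$-Cauchy, by (i) if $l<m$ and by (ii) if $l>m$. Since $K$ is bounded, the series $\sum_{l\ne m}2^{-l}\Phi_l(t^i)$ converges uniformly in $i$, so its sums form a $q_{m+1}$-Cauchy sequence. As $\Phi(t^i)$ converges, $(\Phi_m(t^i))_i$ is $q_{m+1}$-Cauchy too.

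Choose $i_1<i_2<\cdots$ with $\sum_{k<n}|t_{m,k}^{i_n}-t_{m,k}|\le\sigma/(2n)$, and put
$$a_n:=\sum_{k<n}t_{m,k}^{i_n}z_{m,k},\qquad\sigma_n:=1-\sum_{k<n}t_{m,k}^{i_n}.$$
Then $\sigma_n\ge\sigma/2$ and $\sigma_n\to\sigma$. The sequence $(a_n)$ is Cauchy, since it differs by a null sequence from the partial sums of $\sum_kt_{m,k}z_{m,k}$. Consequently
$$u_n:=\frac{\Phi_m(t^{i_n})-a_n}{\sigma_n}=\sum_{k\ge n}\frac{t_{m,k}^{i_n}}{\sigma_n}\,z_{m,k}\in C_{m,n}$$
is a $q_{m+1}$-Cauchy selection, contrary to (4). So $t\in P^{\mathbb N}$, and (i) together with uniform convergence gives $x=\Phi(t)$.

*Step 4. The function $h$.*

Apply Proposition 2.2 with $Q=\Delta^{\mathbb N}$ and the continuous affine function $\varphi(t):=\sum_{m,k}2^{-m-k}t_{m,k}$. The resulting function $h$ is carried by $K$.

Suppose that $y^*\in\partial h(x)$, and let $t$ be as in (1). Choose $m$ with $|y^*|\le q_m$. Since $t_m\in P$, there is $k$ with $\theta:=t_{m,k}>0$. Move this mass from $(m,k)$ to $(m,k+1)$. After division by $2^{-m}\theta$, inequality (1) and then (4) give
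$$-2^{-k-1}\ge\langle y^*,z_{m,k+1}-z_{m,k}\rangle\ge-2^{-k-2},$$
which is absurd. ∎

We return to an arbitrary lcs $X$.

**Theorem 5.4** *Let $f\in\Gamma_0(X)$, $x_0^*\in X^*$, and let $p_1\le p_2\le\cdots$ be continuous seminorms. Suppose that $f-x_0^*$ is not $p_m$-complete for any $m$. Then for each $\delta>0$ there is a majorant $g$ of $f$ such that $x_0^*\in\partial_\delta g(x)$ for every $x\in\operatorname{dom}g$, while*
$$\operatorname{Im}\partial g\cap\Big(x_0^*+\bigcup_mX_{p_m}^*\Big)=\emptyset.$$

*Proof* We may assume that $x_0^*=0$. Fix a real $r>\inf f$, and put $C:=[f\le r]$ and $Y:=\bigcup_mX_{p_m}^*$. By Proposition 3.2, $C$ is not $p_m$-complete for any $m$. It suffices to find $h\in\Gamma_0(X)$ carried by $C$ and without subgradients in the linear space $Y$, for then $g:=r+\delta h$ has the required properties.

By Lemma 5.1 we may assume the following.

(H) Every nest in $C$ which is a $p_m$-nest for all $m$ has nonempty intersection.

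Give $E:=X/\bigcap_m\ker p_m$ the metrizable topology defined by the seminorms induced by the $p_m$, for which we keep the same notation. The canonical map $\pi:X\to E$ is continuous.

First, $\pi(D)$ is complete for every closed convex $D\subset C$. Indeed, let $(\pi x_k)$ be Cauchy, with $x_k\in D$. By (H), the sets $D_k:=\overline{\operatorname{conv}}\{x_j:j\ge k\}$ have a common point $x\in D$. Then $p_m(x_k-x)\le\operatorname{diam}_{p_m}D_k\to0$ for each $m$. In particular, $K:=\pi(C)$ is complete.

Second, $K$ is not $p_m$-complete for any $m$. Let $(C_k)$ be a $p_m$-nest in $C$ with empty intersection. The sets $\pi(C_k)$ are complete, hence closed, and form a $p_m$-nest in $K$. If they had a common point $w$, the sets $C_k\cap\pi^{-1}(w)$ would form a nest with empty intersection and with all $p_j$-diameters zero, contrary to (H). Every continuous seminorm $p$ on $E$ is dominated by a multiple of some $p_m$, so $K$ is not $p$-complete for any such $p$.

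Fix $a\in K$. If all the sets $K\cap(a+B_q)$ are unbounded, Lemma 5.2 applies. Otherwise $K':=K\cap(a+B_q)$ is bounded for some continuous seminorm $q$ on $E$. If $K'$ were $p$-complete, then $K\cap(a+B_{p+q})$ would be $(p+q)$-complete. So would $K$, by Proposition 3.2 applied to $I_K$. Hence Lemma 5.3 applies to the complete convex set $K'$.

In both cases there is $h_0\in\Gamma_0(E)$, carried by $K$, with no subgradient. The function $h:=h_0\circ\pi+I_C$ belongs to $\Gamma_0(X)$ and is carried by $C$. Suppose that $y^*\in\partial h(x)\cap Y$. Then $y^*=y_0^*\circ\pi$ for some $y_0^*\in E^*$. Since $\operatorname{dom}h_0\subset\pi(C)$, it follows that $y_0^*\in\partial h_0(\pi x)$, a contradiction. ∎

We can now state the characterization. Its last condition contains no estimate at all.

**Theorem 5.5** *Let $X$ be any lcs, $f\in\Gamma_0(X)$, $x_0^*\in X^*$, $p$ a continuous seminorm, $\beta\ge0$ and $q:=p+\beta|x_0^*|$. The following are equivalent:*

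(a) *$f-x_0^*$ is $q$-complete.*

(b) *For every majorant $g$ of $f$, all $\varepsilon\ge0$ and $\lambda>0$, and every $x_0$ with $x_0^*\in\partial_\varepsilon g(x_0)$, the conclusion of Theorem 4.2 holds for $g$.*

(c) *Every majorant $g$ of $f$ with $x_0^*\in\operatorname{dom}g^*$ has, at some point, a subgradient in $x_0^*+X_q^*$.*

*Proof* Proposition 3.3 and Theorem 4.2 show that (a) implies (b). If $x_0^*\in\operatorname{dom}g^*$, then $x_0^*\in\partial_1g(x_0)$ for some $x_0$, so (b) implies (c). Theorem 5.4 with $p_m=q$ for all $m$ shows that (c) implies (a). ∎

*Remark 3* The quantifier over majorants is essential. The function $f=0$ satisfies the conclusion of Theorem 4.2 in every space, whether or not it is epi-complete. What Theorem 5.5 shows is that any hypothesis which guarantees that conclusion and is inherited by majorants must imply ours.

## 6 Metrizable spaces

When countably many seminorms define the topology, Theorem 5.4 excludes all subgradients at once.

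**Theorem 6.1** *Let $X$ be a metrizable lcs, not necessarily complete, and let $f\in\Gamma_0(X)$. The following are equivalent:*

(a) *$f$ is epi-complete.*

(b) *There is a continuous seminorm $p$ for which the conclusion of Theorem 4.2 holds for every majorant $g$ of $f$, all $\varepsilon\ge0$, $\beta>0$, $\lambda>0$, and all $x_0,x_0^*$ with $x_0^*\in\partial_\varepsilon g(x_0)$.*

(c) *$\partial g$ is maximal monotone for every majorant $g$ of $f$.*

(d) *$\operatorname{dom}\partial g$ is dense in $\operatorname{dom}g$ for every majorant $g$ of $f$.*

(e) *Every majorant of $f$ has a subgradient at some point.*

*Proof* By Proposition 3.3, assertion (a) implies (b), (c) and (d), through Theorem 4.2, Theorem 4.4 and Corollary 4.3, respectively. Each of these three assertions implies (e).

Let $p_1\le p_2\le\cdots$ define the topology of $X$, so that $X^*=\bigcup_mX_{p_m}^*$. If (a) fails, Theorem 5.4 with $x_0^*=0$ gives a majorant with no subgradient. Thus (e) implies (a). ∎

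*Remark 4* Metrizability cannot be omitted, even when $X$ carries its Mackey topology. Let $E$ be a nonreflexive Banach space, $X:=(E^*,\tau(E^*,E))$ and $f:=0$. Conditions (c) and (e) hold, by Rockafellar's theorem applied to the conjugates on $E$.

Suppose that $f$ were $p$-complete. Then $\ker p$ would contain no half-line, so $p$ would be a norm, and this norm would be complete by Proposition 3.2(c). By the open mapping theorem it would be equivalent to the dual norm. Hence $\tau(E^*,E)$ would be the norm topology and $E$ would be reflexive, a contradiction.
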